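\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\ev}{ev}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Optimal Error Exponent for Universal One-Bit Compressed Sensing on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of every point of a compact $d$-dimensional manifold from one-bit measurements, when the decoder holds a Geometric Multi-Resolution Analysis of the manifold and the sensor knows only its dimension and bounds on its reach and volume.
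We introduce a distributed noise shaping scheme whose feedback signs are switched according to its first few output bits.
With Gaussian measurements it attains accuracy $\varepsilon$ from $(2d-1)\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$ bits in any ambient dimension, whereas the guarantee of Iwen, Lybrand, Nelson and Saab requires at least of the order of $\varepsilon^{-4}$ bits.
We prove that no encoder chosen independently of the manifold can lower the constant $2d-1$.
For partial circulant and bounded orthonormal ensembles we obtain bounds that are polylogarithmic in $1/\varepsilon$.
\end{abstract}

\section{Introduction}
An attractive feature of compressed sensing is its universality: measurements are taken without reference to the signal model, which is needed only for decoding.
Once the measurements are quantized, one can ask how many bits this costs.
We answer the question for signals on a compact $d$-dimensional submanifold $K\subset\R^N$ that is described to the decoder by a Geometric Multi-Resolution Analysis (GMRA) \cite{ACM}.
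Our starting point is the main theorem of Iwen, Lybrand, Nelson and Saab \cite{ILNS}.
It recovers every $x\in K$ to accuracy $O(2^{-j})$ from level $j$ of a GMRA, using a number $m$ of one-bit $\Sigma\Delta$ measurements that grows at least like $j^22^{4j}$.

We show that the best possible uniform error is
\[
2^{-(1+o(1))\,m/(2d-1)}.
\]
Theorem~\ref{thm:main} attains this rate with Gaussian measurements and a causal one-bit quantizer that uses neither $K$ nor the measurement matrix.
The quantizer spends $O(\log m)$ bits on a coarse description of the signal.
These bits select, through a random table, the feedback signs of $2d-1$ noise shaping loops, which quantize the remaining measurements.
Decoding is by convex optimization over the pieces of the GMRA (Algorithm~\ref{alg:main}).
Theorem~\ref{thm:lower} shows that, for $N\ge 2d$, the number $2d-1$ cannot be reduced by any randomized $m$-bit encoder that is independent of $K$, even an adaptive or nonlinear one.
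An encoder designed for $K$ can attain error of order $2^{-m/d}$, and no better.
So, to leading order, universality is free for curves and costs a factor $2-1/d$ in general.

Theorem~\ref{thm:structured} is a simpler complement.
It keeps the quantizers and all three measurement ensembles of \cite{ILNS}, and replaces the factor $2^{4j}$ by a polynomial in $j$.

\section{Background}
One-bit recovery from a GMRA was analyzed by Iwen, Krahmer, Krause-Solberg and Maly \cite{IKKM}, building on the unquantized theory of \cite{IM}.
Subgaussian measurements were treated in \cite{DIKM}.
These works use memoryless quantizers, and their errors decay like a power of $m$.
The analysis in \cite{ILNS} uses noise shaping and the binary embeddings of Huynh and Saab \cite{HS}.
Its factor $2^{4j}$ comes from the additive distortion of those embeddings on general sets.

Exponential decay is known for other signal models.
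For sparse vectors it can be obtained by adaptive thresholds \cite{BFNPW} or by noise shaping \cite{HS}.
The result closest to ours is that of Chou and G\"unt\"urk \cite{CG}, who introduced distributed noise shaping.
Their quantizer runs $p$ parallel loops with gain $\beta<2$, and its output determines $p$ linear functionals of the signal to accuracy about $\beta^{-m/p}$.
Taking $p=d$ and $\beta$ near $2$, they obtain error $m^{O(1)}2^{-m/d}$ on the ball of a $d$-dimensional subspace.
We borrow both their recursion and this choice of $\beta$.

For a manifold, one can combine \cite{CG} with the embedding theorems of \cite{BW,EW,IST}.
This gives exponential decay, with $p$ equal to an embedding dimension that depends on the reach and the volume.
There is an obstacle to making $p$ small: a generic map from a $d$-manifold to $\R^{2d-1}$ can have singular points, and these survive small smooth perturbations \cite{Whitney}.
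We remove them by discontinuous perturbations at a sequence of scales.
The expected number of cells that may still contain a singular point stays bounded, and these cells die out as in a critical branching process.
This idea is modeled on Besicovitch-type constructions, in particular the random Cantor sets of Peres and Solomyak \cite{PS}.
Our lower bound uses the energy method from the theory of projections \cite{Kaufman}.
We are not aware of an earlier determination of the exponent.

\section{Problem Formulation and Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $B(x,r)$ for closed balls, $B_2^N$ for the unit ball, and $\Nc(T,r)$ for covering numbers.
Let $\Mc(d,\tau,V)$ be the class of compact $d$-dimensional $C^2$ submanifolds $K\subset B_2^N$, without boundary and not necessarily connected, of reach at least $\tau$ and volume at most $V$.
Unless stated otherwise, constants in $\lesssim$ and $O(\cdot)$ may depend on $d,\tau,V$, a failure probability $\eta$, and the constant $C_C$ below.
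They never depend on $N$, $m$ or $j$.
The events we consider are built from projections of Borel sets, so they are universally measurable.

Let $T_x$ be the linear tangent space at $x\in K$ and let $\Pi_x$ be the orthogonal projection onto it.
We use the following standard facts \cite{Federer,BLW,AL}.
For $x,x'\in K$, $v\in T_x$, $r>0$ and $0<\varepsilon\le1$,
\begin{gather}
\dist(x'-x,T_x)\le \frac{\|x'-x\|^2}{2\tau},\qquad \dist(x+v,K)\lesssim\|v\|^2,\label{eq:G1}\\
\|\Pi_x-\Pi_{x'}\|\le\|x-x'\|/\tau,\label{eq:G2}\\
\Nc(K\cap B(x,r),\varepsilon r)\lesssim\varepsilon^{-d}.\label{eq:G3}
\end{gather}
The last bound holds because $K\cap B(x,r)$ has volume comparable to $r^d$ for $r\le\tau/4$.

We recall the part of the definition of a GMRA that we need.

\begin{defn}[\cite{IM}]\label{def:gmra}
Level $j\ge1$ of a GMRA of $K$ consists of $K_j\le C_C2^{dj}$ centers $c_{j,k}$, where $C_C\ge1$, and orthogonal projections $P_{j,k}$ onto affine $d$-planes $L_{j,k}\ni c_{j,k}$.
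Distinct centers are more than $C_12^{-j}$ apart, and for $j\ge j_0$ all centers lie within $C_12^{-j-2}$ of $K$.
If $c_{j,k_j(x)}$ is a center nearest to $x\in K$, then $\|x-P_{j,k_j(x)}x\|\le C_x4^{-j}$.
\end{defn}

We truncate the planes at a radius $R_j$ of our choice and put
\[
S_j:=\bigcup_k L_{j,k}\cap B(c_{j,k},R_j),\qquad h_j:=\max\{4^{-j},\,d_H(K,S_j)\},
\]
where $d_H$ is the Hausdorff distance.
Typically $h_j=O(4^{-j})$; see Remark~\ref{rem:gmra}.

We next describe the quantizer.
Put $\beta=2-1/m$ and $\Delta=m^2$, and let $\sign(0)=1$.
Given vectors $y_1,\dots,y_\lambda$ with $\lambda\le m$ and signs $s_0=1,s_1,\dots,s_\lambda$, set $u_0=0$ and, entrywise,
\begin{equation}\label{eq:loop}
q_t=\Delta\sign(y_t+\beta s_ts_{t-1}u_{t-1}),\qquad u_t=y_t+\beta s_ts_{t-1}u_{t-1}-q_t .
\end{equation}
When all signs equal $1$, this is the scheme of \cite{CG}.
Suppose $\|y_t\|_\infty\le m$ for all $t$.
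Since $m+\beta\Delta=2\Delta$, induction gives $\|u_t\|_\infty\le\Delta$.
Also $2^{-t}\le\beta^{-t}\le2^{1-t}$ for $t\le m$.
Summing the identity $s_t(y_t-q_t)=s_tu_t-\beta s_{t-1}u_{t-1}$ with weights $\beta^{-t}$ gives
\begin{equation}\label{eq:noise}
\Big\|\sum_{t=1}^\lambda\beta^{-t}s_t(y_t-q_t)\Big\|_\infty=\beta^{-\lambda}\|u_\lambda\|_\infty\le2m^22^{-\lambda}.
\end{equation}

\begin{defn}[Switched noise shaping]\label{def:quant}
Fix positive integers $p_0,L,n$ and put
\[
p=2d-1,\qquad \lambda_0=\lceil3\log_2m\rceil,\qquad \lambda=\lfloor(m-p_0\lambda_0)/p\rfloor,\qquad r_\ell=2^{-(\ell+1)L}.
\]
Let $m$ be large enough that $\lambda>(n+1)L$.
Split a standard Gaussian matrix $\Phi\in\R^{m\times N}$ into blocks $A^0_1,\dots,A^0_{\lambda_0}$ of $p_0$ rows, followed by blocks $A_1,\dots,A_\lambda$ of $p$ rows.
Leftover rows are ignored.
Let $\zeta(\ell,b)$, for $1\le\ell\le n$ and $b\in\Z^{p_0}$, be a table of independent uniform signs, independent of $\Phi$ and known to the decoder.
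\begin{enumerate}[leftmargin=*]
\item \textbf{Preamble.} Apply \eqref{eq:loop} to $y_t=A_t^0x$ with all signs equal to $1$.
From the output $q^0_t$ form
\[
\hat y(x)=\frac1{\omega\sqrt{p_0}}\sum_{t\le\lambda_0}\beta^{-t}q_t^0,\qquad\text{where }\omega^2=\sum_{t\le\lambda_0}\beta^{-2t}.
\]
\item \textbf{Switching.} For $1\le\ell\le n$, the \emph{level-$\ell$ address} of $x$ is $b_\ell(x)=\lfloor\hat y(x)/r_\ell\rfloor\in\Z^{p_0}$.
Put $\zeta_\ell(x)=\zeta(\ell,b_\ell(x))$, and $\zeta_0(x)=\zeta_{n+1}(x)=1$.
\item \textbf{Main phase.} Let $I_\ell=\{\ell L+1,\dots,(\ell+1)L\}$ for $0\le\ell\le n$, and $I_{n+1}=\{(n+1)L+1,\dots,\lambda\}$.
Apply \eqref{eq:loop} to $y_t=A_tx$ with $s_t=\zeta_\ell(x)$ for $t\in I_\ell$, and call the output $q_t$.
\end{enumerate}
\end{defn}

From the output bits, the decoder can compute $\hat y(x)$ and
\[
\hat w(x)=\sum_{t\le\lambda}\beta^{-t}s_tq_t,\qquad
\Psi(x)=\sum_{t\le\lambda}\beta^{-t}s_tA_t,\qquad
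\Psi^0=\frac1{\omega\sqrt{p_0}}\sum_{t\le\lambda_0}\beta^{-t}A^0_t .
\]
The entries of $\Psi^0$ are independent centered Gaussians of variance $1/p_0$.
Moreover,
\begin{equation}\label{eq:Psi}
\Psi(x)=\sum_{\ell=0}^{n+1}\zeta_\ell(x)\,\omega_\ell G_\ell,\qquad
2^{-\ell L-1}\le\omega_\ell\le2^{1-\ell L},\qquad \sum_\ell\omega_\ell\le4,
\end{equation}
where $\omega_\ell^2=\sum_{t\in I_\ell}\beta^{-2t}$, and the $G_\ell=\omega_\ell^{-1}\sum_{t\in I_\ell}\beta^{-t}A_t$ are independent standard Gaussian $p\times N$ matrices.

Finally, for a matrix $M$ let $\kappa_x(M)=\min\{\|Mv\|:v\in T_x,\ \|v\|=1\}$.
Let $U$ be the set of all unit tangent vectors and all normalized chords $(x-x')/\|x-x'\|$ of $K$, and define
\begin{align*}
U_r&:=\{u-u':u,u'\in U,\ \|u-u'\|\le r\},\\
Y_{x_0,r}&:=\{(I-\Pi_{x_0})v: v\in T_x,\ \|v\|=1,\ x\in K\cap B(x_0,r)\},\\
D_j&:=\{z-x:z\in S_j,\ x\in K,\ \|z-x\|\le h_j\}.
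\end{align*}

\section{Main Results}
The decoder has one parameter $\rho>0$ and solves one convex program in $d$ variables for each center.

\begin{algorithm}
\caption{Reconstruction from switched noise shaping}\label{alg:main}
\begin{algorithmic}
\State \textbf{Step 1:} Compute $\hat y=\hat y(x)$, $\hat w=\hat w(x)$ and $\Psi=\Psi(x)$ from the bits.
\State \textbf{Step 2:} Return a minimizer $x^\sharp$ of $\|\Psi z-\hat w\|$ subject to $z\in S_j$ and $\|\Psi^0z-\hat y\|\le2\rho$.
If no point is feasible, return any point of $S_j$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $d\ge1$, $\tau,V>0$ and $\eta\in(0,1)$.
There are parameters $p_0,L,n,\rho$ depending only on $d,\tau,V,\eta$, and a constant $C$ depending only on these and $C_C$, such that the following holds for every $N$ and every $m\ge C$.
Let $K\in\Mc(d,\tau,V)$ and fix a level $j$ of a GMRA of $K$ with $h_j\le1$.
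Then with probability at least $1-\eta$, for all $x\in K$, the output of Algorithm~\ref{alg:main} satisfies
\[
\|x^\sharp-x\|\le C\sqrt j\,h_j+m^C\,2^{-m/(2d-1)}.
\]
\end{thm}

\begin{proof}
We arrange that each of five events fails with probability at most $\eta/5$.

(a) By Lemma~\ref{lem:width}, $U$ has Gaussian width $O(1)$.
The matrix deviation inequality \cite[Theorem 9.1.1]{Vershynin} then gives $\E\sup_{u\in U}\big|\|\Psi^0u\|-1\big|\lesssim p_0^{-1/2}$.
We choose $p_0$ so that, with the required probability,
\[
\tfrac12\|x-x'\|\le\|\Psi^0(x-x')\|\le2\|x-x'\|\qquad\text{for all }x,x'\in K.
\]

(b) Since $K\subset x_0+[0,2]\cdot U$ for any $x_0\in K$, each row $g$ of $\Phi$ has $\E\sup_{x\in K}\langle g,x\rangle^2\lesssim1$.
Hence $\sup_{x\in K}\|\Phi x\|_\infty\le m$, except with probability $O(1/m)$.
On this event, \eqref{eq:noise} and $\omega\ge1/2$ give, for all $x\in K$,
\[
\|\Psi^0x-\hat y(x)\|\le4/m,\qquad \|\Psi(x)x-\hat w(x)\|\le\varepsilon_m:=2\sqrt p\,m^22^{-\lambda}.
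\]

(c) Take $L$ and $n$ from Lemma~\ref{lem:tangent}, put $\theta=r_n$, and let $m\ge4/\theta$.
On (a) and (b) the preamble satisfies the hypotheses of that lemma.
So, outside a further event of probability at most $\eta/5$, we have $\kappa_x(\Psi(x))>\theta$ for all $x\in K$.

(d) Whatever the signs are, $\|\Psi(x)v\|\le\sum_\ell\omega_\ell\|G_\ell v\|$.
By Lemma~\ref{lem:width} and Markov's inequality, we can choose $\rho\le\tau/8$ so small that $\|\Psi(x)v\|\le\theta/2$ for all $x\in K$ and $v\in U_{8\rho/\tau}$.
We also require $m\ge4/\rho$.

(e) In the same way, $\|\Psi(x)v\|\le H$ and $\|\Psi^0v\|\le H$ for all $x\in K$ and $v\in D_j$, where $H$ is a number with $h_j\le H\lesssim\sqrt j\,h_j$.

Assume that (a)--(e) hold, fix $x\in K$, and write $\Psi=\Psi(x)$.
If $x'\in K$ and $0<\|x'-x\|\le8\rho$, then by \eqref{eq:G1} the normalized chord from $x$ to $x'$ is within $8\rho/\tau$ of a unit vector in $T_x$.
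Thus (c) and (d) give
\begin{equation}\label{eq:local}
\|\Psi(x'-x)\|\ge\tfrac\theta2\|x'-x\|\qquad\text{for }x'\in K\cap B(x,8\rho).
\end{equation}
If $H>\rho$, then $\|x^\sharp-x\|\le3\le3H/\rho$ and we are done.
Suppose $H\le\rho$.
A point of $S_j$ nearest to $x$ is then feasible, with objective value at most $H+\varepsilon_m$.
Let $x'\in K$ be nearest to $x^\sharp$.
Then
\[
\|\Psi^0(x'-x)\|\le H+2\rho+4/m\le4\rho,\qquad \|\Psi(x'-x)\|\le H+(H+\varepsilon_m)+\varepsilon_m .
\]
By (a), $\|x'-x\|\le8\rho$.
So \eqref{eq:local} yields $\|x^\sharp-x\|\le h_j+4(H+\varepsilon_m)/\theta$.
The theorem follows because $\lambda\ge m/(2d-1)-O(\log m)$.
\end{proof}

\begin{remark}\label{rem:gmra}
The number of measurements is not tied to $j$.
Given a fine enough GMRA, accuracy $\varepsilon$ is therefore attained with
\[
m=(2d-1)\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon)).
\]
To bound $h_j$, suppose that $\sup_xC_x<\infty$ and that every point of $K$ is within $R_j=O(2^{-j})$ of a center.
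These two conditions are additional to Definition~\ref{def:gmra}.
They hold, for example, for the tangent planes at a maximal $2^{-j}$-separated subset of $K$.
They imply $h_j=O(4^{-j})$ for large $j$, with a constant depending on those of the GMRA.

Indeed, $P_{j,k_j(x)}x\in S_j$, so $K$ lies within $O(4^{-j})$ of $S_j$.
Conversely, let $x_k\in K$ be nearest to $c_{j,k}$.
The points of $K\cap B(x_k,C_12^{-j-2})$ have $c_{j,k}$ as their nearest center, so they lie within $O(4^{-j})$ of $L_{j,k}$.
By \eqref{eq:G1}, so does the tangent disc at $x_k$ of radius $C_12^{-j-3}$.
Hence $L_{j,k}$ makes an angle $O(2^{-j})$ with $T_{x_k}$.
Using \eqref{eq:G1} again, $L_{j,k}\cap B(c_{j,k},R_j)$ lies within $O(4^{-j})$ of $K$.
\end{remark}

\begin{lem}\label{lem:width}
For a standard Gaussian vector $g$, let $w_*(T)$ be the $L^{2d}$ norm of $\sup_{v\in T}|\langle g,v\rangle|$.
For $0<r\le1$, $x_0\in K$ and $h_j\le1$,
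\[
w_*(U)\lesssim1,\qquad w_*(U_r)\lesssim r\sqrt{\log(e/r)},\qquad w_*(Y_{x_0,r})\lesssim r,\qquad w_*(D_j)\lesssim\sqrt j\,h_j .
\]
Only the last constant depends on $C_C$.
If $G$ is standard Gaussian with $p'$ rows, the $L^{2d}$ norm of $\sup_{v\in T}\|Gv\|$ is at most $\sqrt{p'}\,w_*(T)$.
\end{lem}

\begin{proof}
The last claim follows by bounding each row separately.
Dudley's inequality and Gaussian concentration \cite{Vershynin} show that $w_*(T)\lesssim r\sqrt{\log(eM)}$ whenever $T$ has radius $O(r)$ and $\Nc(T,\varepsilon r)\le M\varepsilon^{-8d}$ for $0<\varepsilon\le1$.
It remains to bound covering numbers.

By \eqref{eq:G2} and \eqref{eq:G3}, the unit tangent vectors have an $O(\varepsilon)$-net of size $O(\varepsilon^{-2d})$.
By \eqref{eq:G1}, this net also serves for the normalized chords of length at most $\varepsilon$.
For longer chords, move the endpoints to an $(\varepsilon^2/4)$-net of $K$, which changes the normalized chord by $O(\varepsilon)$.
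Thus $\Nc(U,\varepsilon)\lesssim\varepsilon^{-4d}$ and $\Nc(U_r,\varepsilon r)\lesssim(\varepsilon r)^{-8d}$.

For $Y_{x_0,r}$, take an $\varepsilon r$-net $\{x_i\}\subset K\cap B(x_0,r)$ and an $\varepsilon$-net of the unit ball of each $T_{x_i}$.
By \eqref{eq:G2}, each vector $v$ in the definition of $Y_{x_0,r}$ is within $\varepsilon r/\tau$ of one of these balls.
Also, $I-\Pi_{x_0}$ has norm at most $r/\tau$ on $T_x$ for every $x\in K\cap B(x_0,r)$.
So $Y_{x_0,r}$ has radius at most $r/\tau$ and a $(2\varepsilon r/\tau)$-net of size $O(\varepsilon^{-2d})$.

Finally, $S_j\subset2B_2^N$, so $\Nc(D_j,\varepsilon h_j)\lesssim K_j(\varepsilon h_j)^{-2d}$, and $\log(eK_jh_j^{-2d})\lesssim j$.
\end{proof}

\begin{lem}\label{lem:tangent}
There are $L$ and $n$, depending only on $d,\tau,V,\eta,p_0$, with the following property.
Fix any preamble blocks for which
\[
\tfrac12\|x-x'\|\le\|\Psi^0(x-x')\|\le2\|x-x'\|,\qquad \|\Psi^0x-\hat y(x)\|\le r_n\qquad(x,x'\in K).
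\]
Then, with probability at least $1-\eta/5$, we have $\kappa_x(\Psi(x))>r_n$ for all $x\in K$.
\end{lem}

\begin{proof}
The addresses are now deterministic.
Implied constants in this proof do not depend on $L$, $n$ or $\ell$.
For $0\le\ell\le n$, define
\[
\Psi_\ell(x)=\sum_{i\le\ell}\zeta_i(x)\omega_iG_i,\qquad
t_\ell=r_n+\sum_{i>\ell}\omega_i\sup_{u\in U}\|G_iu\|,\qquad
E_\ell=\{x\in K:\kappa_x(\Psi_\ell(x))\le t_\ell\}.
\]
The triangle inequality shows that $E_\ell\subset E_{\ell-1}$, and that the conclusion holds if $E_n=\emptyset$.
By \eqref{eq:Psi} and Lemma~\ref{lem:width}, $\|t_\ell\|_{L^{2d}}\lesssim r_\ell$.

Fix $1\le\ell\le n$.
The addresses at which the sign $\pm$ would be a bad choice form the set
\[
\Ac^\pm_\ell=\{b_\ell(x):x\in K,\ \kappa_x(\Psi_{\ell-1}(x)\pm\omega_\ell G_\ell)\le t_\ell\}.
\]
We claim that, for $L$ larger than a constant,
\begin{equation}\label{eq:claim}
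\E\big(|\Ac_\ell^+|+|\Ac_\ell^-|\big)\lesssim1,\qquad \P(\Ac_\ell^+\cap\Ac_\ell^-\ne\emptyset)\lesssim2^{-Ld}.
\end{equation}

\emph{Reduction to a net.}
Two points of $K$ with the same level-$\ell$ address are at distance at most $2(\sqrt{p_0}+2)r_\ell$.
Take an $r_\ell$-net in $K$ of size $O(r_\ell^{-d})$, and put $r=(2\sqrt{p_0}+5)r_\ell$.
For each address, all points with that address lie in $B(x_0,r)$ for a single net point $x_0$.
Only $O(1)$ addresses occur in $K\cap B(x_0,r)$, because $\hat y$ maps this set into a ball of radius $2r+r_\ell$.
There are therefore $O(r_\ell^{-d})$ pairs $(x_0,b)$ in which $x_0$ is a net point and $b$ is an address occurring in $K\cap B(x_0,r)$.

Fix such a pair and condition on the table.
The dyadic grids are nested, so $b$ determines the addresses at all lower levels.
Hence the matrices $M^\pm=\Psi_{\ell-1}(x)\pm\omega_\ell G_\ell$ are the same for all $x$ with address $b$.
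Suppose $\|M^\pm v\|\le t_\ell$ for a unit vector $v\in T_x$ with $x\in K\cap B(x_0,r)$.
For $L$ large we have $r\le\min\{1,\tau/2\}$, so $\|\Pi_{x_0}v\|\ge1/2$ by \eqref{eq:G2}.
It follows that
\[
\kappa_{x_0}(M^\pm)\le W:=2t_\ell+2\sum_{i\le\ell}\omega_i\sup_{y\in Y_{x_0,r}}\|G_iy\| .
\]
Lemma~\ref{lem:width} gives $\|W\|_{L^{2d}}\lesssim r_\ell$.
Moreover, $W$ depends only on $(G_i)_{i>\ell}$ and on the restrictions of $(G_i)_{i\le\ell}$ to $T_{x_0}^\perp$.
It is therefore independent of the pair $(X^+,X^-)$, where $X^\pm\in\R^{p\times d}$ represents the restriction of $M^\pm$ to $T_{x_0}$ in an orthonormal basis.

\emph{Small singular values.}
Let $X\in\R^{p\times d}$ have independent Gaussian entries with arbitrary means and common variance $\sigma^2$.
If $\sigma_{\min}(X)\le t$, then some column lies within $\sqrt d\,t$ of the span of the others.
That span has codimension at least $p-(d-1)=d$, so
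\begin{equation}\label{eq:smallball}
\P(\sigma_{\min}(X)\le t)\lesssim(t/\sigma)^d .
\end{equation}
The entries of $X^+$ are independent with variance at least $\omega_0^2\ge1/4$.
Put $\Omega=\sum_{i<\ell}\omega_i^2\ge\omega_\ell^2$.
Given $X^+$, the entries of $X^-$ are independent Gaussians of variance $4\Omega\omega_\ell^2/(\Omega+\omega_\ell^2)\ge\omega_\ell^2$.
Conditioning on $W$ and applying \eqref{eq:smallball}, we get
\[
\P(\sigma_{\min}(X^\pm)\le W)\lesssim\E W^d\lesssim r_\ell^d
\]
and
\[
\P\big(\sigma_{\min}(X^+)\le W,\ \sigma_{\min}(X^-)\le W\big)\lesssim\omega_\ell^{-d}\,\E W^{2d}\lesssim r_\ell^d\,2^{-Ld}.
\]
Summing over the pairs $(x_0,b)$ proves \eqref{eq:claim}.

\emph{Extinction.}
By \eqref{eq:claim} we can fix $L$ and $Z$, independent of $n$ and $\ell$, so that the event
\[
\mathcal G_\ell=\{\Ac_\ell^+\cap\Ac_\ell^-=\emptyset\ \text{ and }\ |\Ac_\ell^+|+|\Ac_\ell^-|\le Z\}
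\]
has probability at least $1-\eta/10$.
The sets $\Ac_\ell^\pm$ and $E_{\ell-1}$ are determined by $\Phi$ and the levels of the table below $\ell$.
Condition on these.
On $\mathcal G_\ell$, with probability at least $2^{-Z}$, the function $\zeta(\ell,\cdot)$ equals $-1$ on $\Ac_\ell^+$ and $+1$ on $\Ac_\ell^-$.
In that case $E_\ell=\emptyset$.
So $\pi_\ell=\P(E_\ell\ne\emptyset)$ satisfies
\[
\pi_\ell\le\pi_{\ell-1}-2^{-Z}(\pi_{\ell-1}-\eta/10).
\]
Thus $\pi_n\le\eta/10+(1-2^{-Z})^n$, which is at most $\eta/5$ for $n$ large.
\end{proof}

\begin{remark}
Lemma~\ref{lem:tangent} is false without switching.
For $d=1$, the matrix $\Psi$ would be a fixed linear functional, and it would have a critical point on every closed curve.
The constants obtained from the extinction step are very large, so Theorem~\ref{thm:main} should be read as a statement about high accuracy.
\end{remark}

We now show that $2d-1$ is optimal.
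The encoder below is arbitrary, so the result covers every measurement ensemble and every quantizer.

\begin{thm}\label{thm:lower}
Let $d\ge1$, $0<a<2d-1$ and $\eta\in(0,1)$.
There are $\tau,V,c>0$, depending only on $d,a,\eta$, such that the following holds for all $N\ge2d$ and $m\ge1$.
For every jointly measurable random map $f\colon B_2^N\to\{\pm1\}^m$ there is a deterministic $K\in\Mc(d,\tau,V)$, contained in $\frac12B_2^N$, with
\[
\P\big(\exists\,x,x'\in K:\ f(x)=f(x'),\ \|x-x'\|\ge c\,2^{-m/a}\big)\ge1-\eta .
\]
On this event every decoder, even one that knows $K$ and $f$, has uniform error at least $\frac c2\,2^{-m/a}$.
\end{thm}

\begin{proof}
For $d=1$, apply the pigeonhole principle to $2^m+1$ equally spaced points on a circle of radius $1/2$.

Let $d\ge2$.
Increasing $a$ strengthens the claim, so we may assume that $s:=2d-a\in(1,2)$.
Put $Q_0=[0,1]^{2d}$.
Lemmas~\ref{lem:pairs} and \ref{lem:random} provide $c_0>0$ and a random compact $C^2$ manifold $K_*\subset[-1,2]^{2d}$ with the following property.
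For each fixed Borel map on $Q_0$ with at most $2^m$ values, with probability at least $c_0$, the set $K_*\cap Q_0$ contains two points with the same value at distance at least $c_02^{-m/a}$.
Both $c_0$ and the law of $K_*$ depend only on $d$ and $a$.

Choose $J$ with $(1-c_0)^J\le\eta/2$.
Choose $J$ similarities that map $[-1,2]^{2d}$ onto disjoint cubes in $\frac12B_2^{2d}\subset\frac12B_2^N$.
Apply them to independent copies of $K_*$, independent of $f$, and let $K$ be the union of the images.
For every realization of $f$, the set $K$ contains a pair as in the theorem with probability at least $1-\eta/2$.
A compact $C^2$ submanifold has positive reach and finite volume.
So we can choose $\tau$ and $V$ such that, with probability at least $1-\eta/2$, the set $K$ is empty or belongs to $\Mc(d,\tau,V)$.
Fubini's theorem now gives a realization of $K$ with the stated property.
\end{proof}

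In the next two lemmas, $d\ge2$, $s=2d-a\in(1,2)$, and constants depend only on $d$ and $a$.
We write $|F|$ for the Lebesgue measure of a set and $|v_1\wedge\dots\wedge v_k|$ for the volume spanned by vectors.
A pair $(z,z')$ has length $\delta=\|z'-z\|$ and direction $\xi=(z'-z)/\delta$.

\begin{lem}\label{lem:pairs}
Let $f$ be a Borel map on $Q_0$ with at most $M$ values.
There is a measure $\sigma(dz,dz')=dz\,\nu_z(dz')$ on $Q_0\times Q_0$ with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item It is symmetric in $z$ and $z'$, it has mass at least $1/4$, and every $\nu_z$ has mass at most $1$.
\item Every pair in its support satisfies $f(z)=f(z')$ and $\|z-z'\|\gtrsim M^{-1/a}$.
\item For every $z$, every unit vector $\xi_0$ and every $r>0$, we have $\nu_z\{z':|\xi\wedge\xi_0|\le r\}\lesssim r^{s-1}$.
\end{enumerate}
\end{lem}

\begin{proof}
Replace the level sets of $f$ by compact subsets of total measure at least $3/4$.
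We remove pieces from these sets one at a time.
Suppose the remaining part $E$ of one of them has $|E|\ge1/(4M)$.
Choose a dyadic cube $Q\subset Q_0$ that maximizes $|E\cap Q|/\ell^s$, where $\ell$ is the side of $Q$.
The ratio is at most $\ell^a$, and it equals $|E|$ for $Q=Q_0$.
So a maximizer exists and satisfies $\ell^a\ge1/(4M)$.
Remove the piece $F=E\cap Q$ and put $\ell_F=\ell$.

Since $|F|\ge(4M)^{-1-s/a}$, the process stops after finitely many steps.
The pieces are disjoint and have total measure at least $3/4-M/(4M)=1/2$.
Covering a ball by $O(1)$ dyadic cubes and using maximality, we find
\begin{equation}\label{eq:frostman}
|F\cap B(y,r\ell_F)|\lesssim r^s|F|\qquad\text{for all }y\text{ and }r>0.
\end{equation}
Fix a constant $r_*>0$ for which the left side is at most $|F|/2$.
For $z\in F$, let $\nu_z$ be $|F|^{-1}$ times Lebesgue measure on $F\setminus B(z,r_*\ell_F)$.
Put $\nu_z=0$ if $z$ lies in no piece.

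Then (i) is immediate.
Property (ii) holds because the closure of each piece lies in one level set of $f$.
For (iii) we may assume $r\le1$.
The relevant points of $F$ lie within $O(r\ell_F)$ of a segment of length $O(\ell_F)$.
They are covered by $O(1/r)$ balls of radius $r\ell_F$, and \eqref{eq:frostman} applies.
\end{proof}

\begin{lem}\label{lem:random}
There is a random set $K_*\subset[-1,2]^{2d}$, almost surely empty or a compact $d$-dimensional $C^2$ submanifold without boundary, with the following property.
For every $\sigma$ as in Lemma~\ref{lem:pairs}, the set $K_*\times K_*$ meets the support of $\sigma$ with probability $\gtrsim1$.
\end{lem}

\begin{proof}
\emph{A Gaussian field.}
Put $\alpha=(s-1)/(40d)$.
Let $\chi$ be a smooth function that equals $1$ on $[-1,1]^{2d}$ and is supported in $[-2,2]^{2d}$.
Let $(\varphi_i)$ list the functions $1,z_1,\dots,z_{2d}$, together with all functions
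\[
2^{-(2+\alpha)k}\,(\chi l)(2^kz-w),\qquad k\ge0,\quad w\in\Z^{2d}\cap2^kQ_0,
\]
where $l$ is the constant $1$ or a coordinate function.
Define $h=\sum_i\gamma_i\varphi_i$, with independent standard Gaussian vectors $\gamma_i\in\R^d$.
At scale $k$ the supports have bounded overlap, and the largest coefficient has expected norm $O(\sqrt{k+1})$.
The terms of scale $k$ therefore have a sum of expected $C^2$ norm $O(2^{-\alpha k}\sqrt{k+1})$.
So $h\colon\R^{2d}\to\R^d$ is almost surely $C^2$.

\emph{The manifold.}
Let $\psi\ge0$ be smooth, equal to $1$ on $Q_0$, and supported in $[-1,2]^{2d}$.
Fix a unit vector $v_0\in\R^d$ and put
\[
K_*=\{z:\psi(z)h(z)+(1-\psi(z))v_0=0\}.
\]
This is a compact subset of $\{\psi>0\}$, and it agrees with $\{h=0\}$ on $Q_0$.
On $\{\psi>0\}$ it is the zero set of a map $z\mapsto g+\Gamma z+\tilde h(z)$.
Here $\tilde h$ is $C^2$, and $(g,\Gamma)\in\R^d\times\R^{d\times2d}$ is standard Gaussian and independent of $\tilde h$.

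Zero is a critical value of this map only if $(g,\Gamma)$ lies in the image of the $C^1$ map
\[
(z,X)\mapsto\big(-(X-D\tilde h(z))z-\tilde h(z),\ X-D\tilde h(z)\big),\qquad\operatorname{rank}X<d.
\]
The $d\times2d$ matrices of rank less than $d$ form finitely many manifolds of codimension at least $d+1$.
The domain thus has dimension at most $2d^2+d-1$, so the image is a null set in $\R^{2d^2+d}$.
Hence $K_*$ is almost surely a manifold of the stated kind.

\emph{The second moment.}
Let $\ev(z)=(\varphi_i(z))_i\in\ell^2$.
This map is bounded and Lipschitz on $Q_0$.
For a pair $(z,z')$, put $D=(\ev(z')-\ev(z))/\delta$.
The first $2d+1$ coordinates of $\ev(z)$ and $D$ are $(1,z)$ and $(0,\xi)$.
So the Gram matrix of these two vectors is bounded above and below by positive multiples of the identity.
For $0<t\le1$, the random variable
\[
Z_t=\sigma\{(z,z'):\|h(z)\|_\infty\le t,\ \|h(z')-h(z)\|_\infty\le t\delta\}
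\]
therefore satisfies $\E Z_t\gtrsim t^{2d}$.

From now on, subscripts $1$ and $2$ label two pairs $(z_1,z_1')$ and $(z_2,z_2')$ and their associated quantities.
Bounding a Gaussian density by its maximum gives
\[
\E Z_t^2\lesssim t^{4d}\,\mathcal I,\qquad \mathcal I:=\iint\mathcal V^{-d}\,d\sigma\,d\sigma,\qquad
\mathcal V:=|\ev(z_1)\wedge D_1\wedge\ev(z_2)\wedge D_2| .
\]
We will show that $\mathcal I\lesssim1$.
The Cauchy--Schwarz inequality then gives $\P(Z_t>0)\gtrsim1$.
These events decrease as $t\downarrow0$.
On their intersection, compactness yields a pair in the support of $\sigma$ with $h(z)=h(z')=0$, which proves the lemma.

\emph{A lower bound for $\mathcal V$.}
Both $\mathcal V$ and $\sigma\otimes\sigma$ are invariant under exchanging the two pairs and under exchanging the endpoints of either pair.
At the cost of a factor $8$, we may restrict $\mathcal I$ to the region where $\delta_2\le\delta_1$ and $R:=\|z_2-z_1\|$ is the least distance between an endpoint of the first pair and an endpoint of the second.
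Put $e=(z_2-z_1)/R$ and $\vartheta=\dist(\xi_2,\spn(e,\xi_1))$.
Almost everywhere, $R>0$ and $e\wedge\xi_1\ne0$.
We claim that in this region
\begin{equation}\label{eq:vol}
\mathcal V\gtrsim R\,|e\wedge\xi_1|\,\max\{\vartheta,R^{1+\alpha}\}.
\end{equation}
Projection onto the first $2d+1$ coordinates gives $\mathcal V\ge R|e\wedge\xi_1|\vartheta$, and also $|\ev(z_1)\wedge D_1\wedge\ev(z_2)|\ge R|e\wedge\xi_1|$.
It remains to prove that
\begin{equation}\label{eq:nondet}
\dist\big(\ev(z_2'),\ \spn(\ev(z_1),\ev(z_1'),\ev(z_2))\big)\gtrsim\delta_2R^{1+\alpha}.
\end{equation}

Let $\varrho_1\le\varrho_2\le\varrho_3$ be the distances from $z_2'$ to the points $z_1,z_1',z_2$, in increasing order, and let $y$ be the nearest of these points.
The distance to $z_2$ is $\delta_2$.
The other two are at least $R$, and the larger of them is at least $\delta_1/2\ge\delta_2/2$.
Hence $\varrho_2\ge R$ and $\varrho_1\varrho_2\ge\delta_2R/2$.

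Take the least $k\ge0$ with $3\sqrt{2d}\,2^{-k}<\varrho_2$, so that $2^{-k}$ is comparable to $\varrho_2$.
Put $w=\lfloor2^kz_2'\rfloor$ and
\[
\varphi(z)=\chi(2^kz-w)\,\langle z-y,\,z_2'-y\rangle/\varrho_1 .
\]
This function vanishes at $y$ and at all points at distance at least $\varrho_2$ from $z_2'$.
So it vanishes at $z_1,z_1',z_2$, while $\varphi(z_2')=\varrho_1$.
We have $z-y=2^{-k}(2^kz-w)+(2^{-k}w-y)$ and $\|2^{-k}w-y\|\lesssim2^{-k}$.
Therefore $\varphi(z)=\langle\mathbf c,\ev(z)\rangle$ for a sequence $\mathbf c$ with $\|\mathbf c\|\lesssim2^{(1+\alpha)k}\lesssim\varrho_2^{-1-\alpha}$.
The distance in \eqref{eq:nondet} is thus at least $\varrho_1/\|\mathbf c\|\gtrsim\varrho_1\varrho_2^{1+\alpha}\ge\delta_2R^{1+\alpha}/2$.
This proves \eqref{eq:vol}.

\emph{The energy integral.}
We use \eqref{eq:vol}, the inequality $\max\{\vartheta,R^{1+\alpha}\}\ge\vartheta^\alpha R^{1-\alpha^2}$, and Young's inequality with exponents $5/4$ and $5$.
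Since $5d\alpha=(s-1)/8$, they give
\[
\mathcal I\lesssim\iint R^{-2d+d\alpha^2}\Big(|e\wedge\xi_1|^{-5d/4}+\vartheta^{-(s-1)/8}\Big)\,d\sigma\,d\sigma .
\]
The marginals of $\sigma$ are dominated by Lebesgue measure on $Q_0$.
For the first term, fix the first pair and integrate $z_2$ in polar coordinates about $z_1$.
The radial integral $\int_0^{\sqrt{2d}}R^{-1+d\alpha^2}dR$ is finite.
The angular integral over $\mathbb S^{2d-1}$ is finite because $5d/4<2d-1$ for $d\ge2$.

For the second term, fix $z_2$, let $\nu$ be the image of $\nu_{z_2}$ under $z_2'\mapsto\xi_2$, and put
\[
\mu(e,t)=\big((\nu\otimes\nu)\{(\xi,\xi'):|e\wedge\xi\wedge\xi'|\le2t\}\big)^{1/2},\qquad0<t\le1.
\]
If $\xi$ and $\xi'$ both lie within $t$ of a two-dimensional subspace containing $e$, then $|e\wedge\xi\wedge\xi'|\le2t$.
So $\nu\{\vartheta\le t\}\le\mu(e,t)$, whatever $\xi_1$ is.
It follows that
\begin{equation}\label{eq:layer}
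\int\vartheta^{-(s-1)/8}\,d\nu\le1+\int_0^1t^{-1-(s-1)/8}\mu(e,t)\,dt .
\end{equation}
By Lemma~\ref{lem:pairs}(iii), the pairs with $|\xi\wedge\xi'|\le\sqrt t$ have $\nu\otimes\nu$ measure $O(t^{(s-1)/2})$.
For any other pair, $|e\wedge\xi\wedge\xi'|\le2t$ forces $e$ to lie within $2\sqrt t$ of $\spn(\xi,\xi')$.
Since $2d\ge3$, such $e$ form a set of spherical measure $O(\sqrt t)$.
Hence $\int\mu(e,t)^2\,de\lesssim t^{(s-1)/2}$, and so $\int\mu(e,t)\,de\lesssim t^{(s-1)/4}$.

The right side of \eqref{eq:layer} therefore has integral $O(1)$ over the sphere, uniformly in $z_2$.
Integrating $z_1$ in polar coordinates about $z_2$, and then integrating over $z_2$, bounds the second term.
Thus $\mathcal I\lesssim1$.
\end{proof}

We finish with the quantizers and ensembles of \cite{ILNS}.
Now let $m=\lambda p$ for arbitrary positive integers $\lambda$ and $p$.
Let $\Phi=AD_\epsilon$, where $D_\epsilon$ is a diagonal matrix of random signs.
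The matrix $A$ is standard Gaussian, or is drawn from a partial circulant or bounded orthonormal ensemble with random row signs \cite[Construction 1.3]{HS}.
Let $v\in\R^\lambda$ be the condensation vector that \cite{HS} assigns to a $\Sigma\Delta$ or distributed noise shaping scheme.
Put $\gamma=\|v\|_1/\|v\|$ and $\widehat V=(\|v\|\sqrt p)^{-1}I_p\otimes v$.

We need the following estimate from the proof of \cite[Theorem 5.2]{HS}, which rests on \cite{ORS} and is also used in \cite{ILNS}.
For Gaussian $A$ it follows from the matrix deviation inequality.
Let $T\subset\R^N$ have Gaussian width $w(T)$ and radius $\rad(T)$.
If $p$ is at least an absolute constant times $\gamma^2(1+\nu)^2\log^4(N)\max\{1,w^2(T)/\rad^2(T)\}$, then with probability at least $1-e^{-\nu}$,
\begin{equation}\label{eq:HS}
\sup_{z\in T}\big|\|\widehat V\Phi z\|^2-\|z\|^2\big|\le\tfrac12\rad^2(T).
\end{equation}
The gain over \cite{ILNS} comes from applying this estimate to two sets on which constant distortion is enough.

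\begin{thm}\label{thm:structured}
Suppose $\Nc(K,r)\le\Lambda r^{-d}$ for $0<r\le1$.
Fix a level $j$ of any GMRA of $K$, and put $\bar h_j=\max\{4^{-j},\sup_{x\in K}\|x-P_{j,k_j(x)}x\|\}$.
There is an absolute constant $C$ such that, if
\[
p\ge C\gamma^2(1+\nu)^2\log^4(N)\,\big(dj+\log(C_C\Lambda)\big),
\]
then the following holds with probability at least $1-2e^{-\nu}$.
For all $x\in K$ and all $q$, every minimizer $x^\sharp$ of $\|\widehat V(\Phi z-q)\|$ over $z\in\bigcup_kL_{j,k}$ satisfies
\[
\|x^\sharp-x\|\le5\bar h_j+3\|\widehat V(\Phi x-q)\| .
\]
\end{thm}

\begin{proof}
Let $T_1$ be the union of the unit spheres of the $K_j^2$ subspaces $\spn(L_{j,k}-L_{j,k'})$, each of dimension at most $2d+1$.
Let $T_2$ consist of the vectors $x-P_{j,k_j(x)}x$ for $x\in K$, together with one vector of norm $\bar h_j$.
Each map $x\mapsto x-P_{j,k}x$ is $1$-Lipschitz, so $\Nc(T_2,\varepsilon\bar h_j)\le1+K_j\Lambda(\varepsilon4^{-j})^{-d}$ for $0<\varepsilon\le1$.
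By Dudley's inequality, for both sets the ratio $w^2/\rad^2$ is at most an absolute constant times $dj+\log(C_C\Lambda)$.
So \eqref{eq:HS} holds for both with probability at least $1-2e^{-\nu}$.

Put $x^\circ=P_{j,k_j(x)}x$.
Using the estimate for $T_1$, then the optimality of $x^\sharp$, and then the estimate for $T_2$, we get
\begin{align*}
\|x^\sharp-x^\circ\|&\le\sqrt2\,\|\widehat V\Phi(x^\sharp-x^\circ)\|\le2\sqrt2\,\|\widehat V(\Phi x^\circ-q)\|\\
&\le2\sqrt3\,\bar h_j+2\sqrt2\,\|\widehat V(\Phi x-q)\| .
\end{align*}
Adding $\|x^\circ-x\|\le\bar h_j$ completes the proof.
\end{proof}

\begin{remark}
Take the alphabet $\{\pm\Delta\}$, now with any $\Delta\ge1$ such that $\sup_{x\in K}\|\Phi x\|_\infty\le8\Delta/9$.
By \cite{HS}, $\|\widehat V(\Phi x-q)\|$ is $O(\Delta e^{-c\sqrt\lambda})$ for a stable $\Sigma\Delta$ scheme of suitable order, for which $\gamma^2\le\lambda$.
It is $O(\Delta e^{-c\lambda})$ for distributed noise shaping with a fixed admissible gain, for which $\gamma=O(1)$.
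Fix $\nu$ and let $dj\ge\log(C_C\Lambda)$.
Then Theorem~\ref{thm:structured} gives error $O(\bar h_j)$ with $m$ of order
\[
dj\,(j+\log\Delta)^4\log^4N\qquad\text{and}\qquad dj\,(j+\log\Delta)\log^4N,
\]
respectively.
This error is $O(2^{-j})$ under the assumptions of \cite{ILNS}, and $O(4^{-j})$ when $\sup_xC_x<\infty$.
We have not shown that the structured ensembles attain the exponent of Theorem~\ref{thm:main}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AL}
E.~Aamari and C.~Levrard.
\newblock Stability and minimax optimality of tangential Delaunay complexes for manifold reconstruction.
\newblock {\em Discrete Comput. Geom.}, 59(4):923--971, 2018.

\bibitem{ACM}
W.~K. Allard, G.~Chen, and M.~Maggioni.
\newblock Multi-scale geometric methods for data sets II: Geometric multi-resolution analysis.
\newblock {\em Appl. Comput. Harmon. Anal.}, 32(3):435--462, 2012.

\bibitem{BFNPW}
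R.~G. Baraniuk, S.~Foucart, D.~Needell, Y.~Plan, and M.~Wootters.
\newblock Exponential decay of reconstruction error from binary measurements of sparse signals.
\newblock {\em IEEE Trans. Inf. Theory}, 63(6):3368--3385, 2017.

\bibitem{BW}
R.~G. Baraniuk and M.~B. Wakin.
\newblock Random projections of smooth manifolds.
\newblock {\em Found. Comput. Math.}, 9(1):51--77, 2009.

\bibitem{BLW}
J.-D. Boissonnat, A.~Lieutier, and M.~Wintraecken.
\newblock The reach, metric distortion, geodesic convexity and the variation of tangent spaces.
\newblock {\em J. Appl. Comput. Topol.}, 3:29--58, 2019.

\bibitem{CG}
E.~Chou and C.~S. G\"unt\"urk.
\newblock Distributed noise-shaping quantization: I. Beta duals of finite frames and near-optimal quantization of random measurements.
\newblock {\em Constr. Approx.}, 44(1):1--22, 2016.

\bibitem{DIKM}
S.~Dirksen, M.~A. Iwen, S.~Krause-Solberg, and J.~Maly.
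\newblock Robust one-bit compressed sensing with manifold data.
\newblock In {\em Sampling Theory and Applications (SampTA)}, 2019.

\bibitem{EW}
A.~Eftekhari and M.~B. Wakin.
\newblock New analysis of manifold embeddings and signal recovery from compressive measurements.
\newblock {\em Appl. Comput. Harmon. Anal.}, 39(1):67--109, 2015.

\bibitem{Federer}
H.~Federer.
\newblock Curvature measures.
\newblock {\em Trans. Amer. Math. Soc.}, 93:418--491, 1959.

\bibitem{HS}
T.~Huynh and R.~Saab.
\newblock Fast binary embeddings, and quantized compressed sensing with structured matrices.
\newblock {\em Comm. Pure Appl. Math.}, 73(1):110--149, 2020. Numbering follows arXiv:1801.08639.

\bibitem{IKKM}
M.~A. Iwen, F.~Krahmer, S.~Krause-Solberg, and J.~Maly.
\newblock On recovery guarantees for one-bit compressed sensing on manifolds.
\newblock {\em Discrete Comput. Geom.}, 65:953--998, 2021.

\bibitem{ILNS}
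M.~A. Iwen, E.~Lybrand, A.~A. Nelson, and R.~Saab.
\newblock New algorithms and improved guarantees for one-bit compressed sensing on manifolds.
\newblock arXiv:1902.03726, 2019.

\bibitem{IM}
M.~A. Iwen and M.~Maggioni.
\newblock Approximation of points on low-dimensional manifolds via random linear projections.
\newblock {\em Inf. Inference}, 2(1):1--31, 2013.

\bibitem{IST}
M.~A. Iwen, B.~Schmidt, and A.~Tavakoli.
\newblock On fast Johnson--Lindenstrauss embeddings of compact submanifolds of $\R^N$ with boundary.
\newblock arXiv:2110.04193, 2021.

\bibitem{Kaufman}
R.~Kaufman.
\newblock On Hausdorff dimension of projections.
\newblock {\em Mathematika}, 15:153--155, 1968.

\bibitem{ORS}
S.~Oymak, B.~Recht, and M.~Soltanolkotabi.
\newblock Isometric sketching of any set via the restricted isometry property.
\newblock {\em Inf. Inference}, 7(4):707--726, 2018.

\bibitem{PS}
Y.~Peres and B.~Solomyak.
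\newblock How likely is Buffon's needle to fall near a planar Cantor set?
\newblock {\em Pacific J. Math.}, 204(2):473--496, 2002.

\bibitem{Vershynin}
R.~Vershynin.
\newblock {\em High-Dimensional Probability}.
\newblock Cambridge University Press, 2018.

\bibitem{Whitney}
H.~Whitney.
\newblock The singularities of a smooth $n$-manifold in $(2n-1)$-space.
\newblock {\em Ann. of Math.}, 45(2):247--293, 1944.

\end{thebibliography}

\end{document}
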